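# Bandit Linear Optimization with Near-Optimal Data-Dependent Regret and $\tilde O(d^{5/2})$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stochastic bandit linear optimization over a set $\mathcal A\subseteq\mathbb R^d$ accessed through a linear optimization oracle. Ito et al. (2019) achieved expected regret $\tilde O(d^{3/2}\sqrt T)$ with $\mathrm{poly}(d,\log T)\cdot T$ oracle calls. We give a polynomial-time algorithm that makes only $\tilde O(d^{5/2})$ calls in the entire game. With high probability, against an adaptive environment, its regret to any fixed action is $\tilde O(d\sqrt{V_T}+d^{3/2})$, where $V_T\le T$ is the sum of the squared observed losses. This gives both the minimax rate $\tilde O(d\sqrt T)$ and the small-loss rate $\tilde O(d\sqrt{L^*}+d^2)$.

## 1 Introduction

In *bandit linear optimization*, a player chooses an action $a_t\in\mathcal A\subseteq\mathbb R^d$ in each round $t\in[T]$ and observes only its loss $\ell_t^\top a_t$. The player aims to keep the *regret*
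$$R_T(a^*)=\sum_{t=1}^T\ell_t^\top(a_t-a^*)$$
small for each $a^*\in\mathcal A$. The minimax regret is of order $d\sqrt T$, up to logarithmic factors [7, 8]. Throughout, $\tilde O$ hides logarithmic factors only, and never powers of $d$.

In applications such as routing and matching, $\mathcal A$ is too large to list. One therefore assumes an *oracle* that minimizes linear functions over $\mathcal A$, and measures efficiency by the number of calls, the *oracle complexity*.

The main theorem of Ito et al. [9] gives expected regret $O(\sqrt{d^3T\log T})$ with $\mathrm{poly}(d,\log T)\cdot T$ calls. Later algorithms [10, 16] improve the regret but still use the oracle in every round. We show that near-optimal regret is possible with a number of calls that is polylogarithmic in $T$ and subcubic in $d$.

### 1.1 Our Contribution

Let $V_T=\sum_{t=1}^T(\ell_t^\top a_t)^2$, and put $\iota=\log(2dT/\delta)$ for $\delta\in(0,1)$.

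**Theorem 1.** *In the non-stochastic setting, with an adaptive environment and losses in $[-1,1]$, Algorithm 1 has the following properties.*

- *For each fixed $a^*\in\mathcal A$, with probability at least $1-\delta$,*
$$R_T(a^*)=O\big(d\sqrt{V_T}\,\iota^5+d^{3/2}\iota^9\big).$$
- *It makes $O(d^{5/2}\iota^{13})$ oracle calls in total, on every run.*
- *Its remaining computation takes time $\tilde O(d^2T)+\mathrm{poly}(d,\iota)$.*

The algorithm does not need to know $V_T$.

**Corollary 1.** *For each fixed $a^*$, with probability at least $1-\delta$, we have $R_T(a^*)=\tilde O(d\sqrt T)$. If the losses are nonnegative, then on the same event*
$$R_T(a^*)=\tilde O(d\sqrt{L^*}+d^2),\qquad L^*=\sum_t\ell_t^\top a^*.$$
*For oblivious or i.i.d. losses, $a^*$ may be the best action in hindsight.*

Table 1: Polynomial-time algorithms for general action sets, ignoring logarithmic factors.

| Algorithm | Regret | Guarantee | Oracle calls |
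|---|---|---|---|
| Ito et al. [9] | $d^{3/2}\sqrt T$ | expectation | $\mathrm{poly}(d)\,T$ |
| Ito et al. [10] | $d\sqrt T$, also small-loss | expectation | $\mathrm{poly}(d,T)$ |
| Zimmert and Lattimore [18] | $d^2\sqrt T$ | high probability | $\mathrm{poly}(d,T)$ |
| Wei [16] | $d^{5/4}\sqrt T$ | expectation | at least $T$ |
| **Algorithm 1** | $d\sqrt T$, also small-loss | high probability | $d^{5/2}$ |

The algorithm works in *phases*. In each phase it draws a batch of leaders under Gaussian perturbations and plays only these actions. The phase ends when the loss estimates become significant relative to the perturbation. The perturbation is then stretched along those estimates. A determinant argument bounds the number of phases by $\tilde O(d)$.

The difficulty is that an adaptive environment can learn the batch and favor actions outside it. We control all actions through one Gaussian potential. A batch of size $m$ suffices to bound the change of this potential, in every direction at once, with additive error $\tilde O(\sqrt d/m)$. Each phase can afford an error of about $1/d$, so $m=\tilde O(d^{3/2})$ is enough. A loss estimator based on Lewis weights makes the remaining error proportional to the squared observed loss.

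The result has three limitations. Our logarithmic factors are larger than those of [9]. We do not prove that the exponent $5/2$ is optimal. As in [9], the comparator is fixed in advance when the environment is adaptive.

## 2 Related Work

Hazan and Karnin [8] obtain regret $\tilde O(d\sqrt T)$ in polynomial time by logconcave sampling. Ito et al. [10] obtain nearly tight first- and second-order bounds in expectation.

Lee et al. [14] give efficient high-probability small-loss bounds with a larger power of $d$. Zimmert and Lattimore [18] reach $\tilde O(d\sqrt T)$ with high probability, but give no efficient implementation of that algorithm. Mayo [15] treats the Euclidean ball. These three works allow a comparator chosen in hindsight against an adaptive environment. From [14, 18] we borrow the lifting of actions to one higher dimension and the use of a negative regret term to absorb estimation error.

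The closest algorithm to ours is Wei's [16] version of Follow the Perturbed Leader [11, 1]. It builds a Gaussian covariance from outer products of past loss estimates, as we do. It draws new leaders in every round, and it attains $\tilde O(d\sqrt T)$ if an optimal design is supplied. The benefit of choosing among several perturbed leaders appears in Bhaskara et al. [4]. Deducing the number of updates from a negative term in the regret bound follows [9].

Few oracle calls were already known to suffice for stochastic losses [9, 12]. The polynomial lower bounds of [2, 17] let the dimension grow with $T$, so they are consistent with Theorem 1.

## 3 Problem Setting

The set $\mathcal A$ is compact. The oracle is a fixed measurable map with $\mathcal O(w)\in\arg\min_{a\in\mathcal A}w^\top a$.

The environment may choose $\ell_t$ using everything that precedes the player's random draw in round $t$, including all oracle answers. We write $\mathbf E_t$ for expectation over that draw. Real arithmetic and standard Gaussian samples have unit cost.

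*Assumption 1.* (a) $|\ell_t^\top a|\le1$ for all $t$ and $a\in\mathcal A$. (b) $\mathrm{Conv}(\mathcal A)$ has positive volume.

This follows from the assumption in [9] after rescaling the losses. Our bounds do not depend on the volume.

## 4 Preliminaries

Write $x_\pm=\max\{\pm x,0\}$ and $\|u\|_Q=\sqrt{u^\top Qu}$. Unmarked norms are Euclidean. Put $n=d+1$ and
$$\Lambda=\big\lceil C_0\sqrt{\log(nT/\delta)}\big\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The parameters are
$$s=\Lambda^{-3},\quad K=\Lambda^2,\quad \kappa=\Lambda^3,\quad \omega=\frac1{n\Lambda^{10}},\quad N=n\Lambda^8,\quad m=\lceil n^{3/2}\Lambda^{13}\rceil .$$

In bounds written in terms of $\Lambda$, hidden constants do not depend on $C_0$. A quantity is *negligible* if it is at most $(nT\Lambda)^{O(1)}\exp(-\Omega(\Lambda^2))$. For large $C_0$, such a quantity is below any prescribed fixed power of $\delta/(nT\Lambda)$. Also, $\log(nT\Lambda)/\Lambda^2$ is then below any prescribed constant.

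### 4.1 Barycentric Coordinates

**Theorem 2** ([3]; see also [9, Theorem 6]). *Let a compact set span $\mathbb R^n$. In polynomial time and with $O(n^2\log n)$ linear optimization calls, one can find a basis within the set in which all its points have coordinates in $[-2,2]$.*

Apply this to $\{(a,1):a\in\mathcal A\}$ and use the resulting coordinates. Losses remain linear. From now on,
$$\mathcal A\subseteq\{a\in[-2,2]^n:\mathbf 1^\top a=1\},$$
and $\mathcal A$ contains the standard basis vectors.

### 4.2 Sampling and Reweighting

Let $\hat{\mathbf E}$ denote the average over the sample indices $1,\dots,m$. The next two lemmas are proved in Appendix B. The first uses the PAC-Bayesian margin argument of [13]. The second adapts the iteration of Cohen and Peng [6] for $\ell_1$ Lewis weights.

**Lemma 1.** *Let $z_1,\dots,z_m$ be independent copies of a random vector $Z\in\mathbb R^n$ with $\|Z\|\le8$. Except with negligible probability, all $u\in\mathbb R^n$ satisfy*
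$$\begin{aligned}\mathbf E(u^\top Z)_+&\le32\,\hat{\mathbf E}(u^\top z_i)_++\omega\|u\|,\\ \hat{\mathbf E}(u^\top z_i)_+&\le32\,\mathbf E(u^\top Z)_++\omega\|u\|.\end{aligned}\tag{1}$$

**Lemma 2.** *Given $z_1,\dots,z_m$ of norm at most $8$, one can compute in polynomial time weights $\rho_i\ge1$ with $\hat{\mathbf E}\rho_i\le8$ such that $Q=\hat{\mathbf E}[z_iz_i^\top/\rho_i]$ satisfies:*

*(a) $\hat{\mathbf E}|u^\top z_i|\le3\|u\|_Q$ for all $u$.*

*(b) If $Q\succeq\omega^2I$, then $\|z_i\|_{Q^{-1}}\le3\sqrt n\,\rho_i$ for all $i$.*

## 5 Algorithm for Non-stochastic Bandit Linear Optimization

The *state* is a pair $(y,M)$ consisting of a vector and an invertible matrix. The number $y^\top a$ is an initial allowance minus the estimated regret to $a$. The matrix $MM^\top$ is the covariance of the perturbation.

If $y^\top a>0$ on $\mathcal A$, define
$$z(a)=\frac{M^\top a}{y^\top a},\qquad F(g)=\max\Big\{1,\ \max_{a\in\mathcal A}g^\top z(a)\Big\},\qquad \Phi(y,M)=\mathop{\mathbf E}_{g\sim\mathcal N(0,I)}F(g).$$
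Such a state is *safe* if $\Phi(y,M)\le3$. Since $\mathbf E(g^\top z)_+=\|z\|/\sqrt{2\pi}$, a safe state satisfies
$$\|M^\top a\|\le8\,y^\top a\qquad\text{for all }a\in\mathcal A.\tag{2}$$
In particular, the convex function $F$ is then $8$-Lipschitz.

### 5.1 Algorithm

**Computing a leader.** At a safe state, the call $\mathcal O(\theta y-Mg)$ returns an action with $g^\top z(a)>\theta$ whenever one exists. Given $g$, first try $\theta=1$.

- If this fails, output the returned action $b$, with $\lambda=0$.
- Otherwise, perform $\Lambda^2$ bisection steps for $\theta\in[1,8\|g\|]$. Output the action $b$ with the largest $g^\top z(b)$ found, with $\lambda=1/(y^\top b)$.

In both cases put $Z(g)=\lambda M^\top b$. Then $\|Z(g)\|\le8$, and for all $h$,
$$F(h)\ge F(g)+Z(g)^\top(h-g)-\epsilon(g),\qquad \epsilon(g)=8\|g\|\,2^{-\Lambda^2}.\tag{3}$$
Indeed, in the first case $F(g)=1\le F(h)$. In the second, $F(h)\ge h^\top Z(g)$ and $g^\top Z(g)\ge F(g)-\epsilon(g)$.

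**Playing a round.** Suppose we have leaders $(b_i,\lambda_i,z_i)$ with $z_i=\lambda_iM^\top b_i$, and that Lemma 2 gives $Q\succeq\omega^2I$. A vector $v$ records the movement within the current phase. Set
$$w_i=1+K\min\Big\{1,\frac{(v^\top z_i)_-}{\omega\rho_i}\Big\},\qquad W=\hat{\mathbf E}[w_i\lambda_i],\qquad p_i=\frac{w_i\lambda_i}{mW}.\tag{4}$$
Here $W>0$ because $Q\ne0$. Draw $i\sim p$, play $a_t=b_i$, and observe $r_t=\ell_t^\top a_t$. Then compute
$$u_t=\frac{Wr_t}{w_i\rho_i}Q^{-1}z_i,\qquad c_t=\frac1{mW}\sum_{j=1}^m w_j\,u_t^\top z_j,\qquad \xi_t=u_t-c_tM^{-1}\mathbf 1.\tag{5}$$

**Epochs.** Epoch $k=0,1,\dots$ has budget $V=4^kn\Lambda^{14}$. It is *over* once the sum of its $r_t^2$ exceeds $V-1$, or once round $T$ has been played.

---

**Algorithm 1** (one epoch; epochs are run until round $T$)

1. Set $B=n\Lambda^{10}\sqrt V$, $y=2B\mathbf 1$ and $M=(B^2\mathbf 1\mathbf 1^\top+n^{-2}I)^{1/2}$.
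2. Repeat the following phase until the epoch is over.
   1. Compute leaders $(b_i,\lambda_i,z_i)$ for $m$ independent standard Gaussian vectors.
   2. Compute $\rho$ and $Q$ by Lemma 2, and set $v=0$.
   3. *Idle phase.* If $Q$ has a unit eigenvector $e$ with eigenvalue below $\omega^2$, set $\Gamma=s^2ee^\top$.
   4. *Active phase.* Otherwise, play rounds by (4) and (5). After each round $t$, set
   $$v\leftarrow v+\xi_t,\qquad \Gamma=vv^\top+\kappa\sum_{\tau\text{ in this phase}}\xi_\tau\xi_\tau^\top .$$
   Stop when $\operatorname{tr}\Gamma\ge s^2$ or the epoch is over.
   5. Update $(y,M)\leftarrow(y+Mv,\ M(I+\Gamma))$.

*Abort rule.* If an oracle answer violates the inequality in (2), or $N$ phases pass without ending the epoch, play a fixed action for the rest of the game.

---

Let $R(a)$ denote the regret to $a$ accumulated so far in the current epoch.

**Theorem 3.** *Fix $a\in\mathcal A$ and condition on the history before an epoch. Except with negligible probability, every state of the epoch is safe, and after every phase*
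$$R(a)\le2B-\tfrac1{16}\|M^\top a\|.\tag{6}$$

The proof is given in Appendix A.

### 5.2 Oracle Complexity Analysis

*Proof of Theorem 1.* If an epoch with budget $V$ is not the first, then $V_T>V/4-1$. Hence every budget satisfies $V\le n\Lambda^{14}+8V_T$, and there are $O(\log 2T)$ epochs.

Each epoch makes at most $Nm(\Lambda^2+1)$ calls. Including preprocessing, the total is $O(n^{5/2}\Lambda^{25})$. In each phase we precompute all $Q^{-1}z_i$ and $z_j^\top Q^{-1}z_i$, after which a round takes $O(m+n^2)$ operations. This proves the second and third claims.

Apply Theorem 3 in every epoch to $a^*$ and to the $n$ basis vectors. All these applications succeed with probability at least $1-\delta$. We show that the algorithm then never aborts.

Safety rules out a violation of (2). Since $R(a)\ge-2T$, inequality (6) bounds the norm of each row of $M$ by $32(B+T)$. By Hadamard's inequality,
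$$\det M\le\big(32(B+T)\big)^n .$$
Initially $\det M\ge n^{-n}$. Each phase that does not end the epoch multiplies $\det M$ by
$$\det(I+\Gamma)\ge1+s^2\ge\exp(s^2/2).$$
The number of these phases is therefore at most $2n\Lambda^6\log(32n(B+T))<N$.

Finally, $B$ doubles between epochs. Summing (6) gives
$$R_T(a^*)\le4n\Lambda^{10}\sqrt{n\Lambda^{14}+8V_T}.\qquad\square$$

*Proof of Corollary 1.* For $T\ge d$, use $V_T\le T$. For $T<d$, use $R_T\le2T$. With nonnegative losses we have $V_T\le L^*+R_T(a^*)$, and solving the resulting quadratic inequality gives the second bound. For oblivious or i.i.d. losses, condition on the loss sequence, which fixes the best action. $\square$

## A Regret Analysis of Algorithm 1

Fix an epoch, and consider it until it ends or aborts. The update $M'=M(I+\Gamma)$ satisfies
$$M'M'^\top\succeq MM^\top+M\Gamma M^\top.\tag{7}$$
Thus $\|M^\top a\|$ is nondecreasing and at least $B$. By the abort rule, every batch that is used has $\|z_i\|\le8$ and $0\le\lambda_i\le8/B$.

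**Lemma 3.** *In every round,*
$$\mathbf E_t[M\xi_t]=\ell_t-\mathbf E_t[r_t]\mathbf 1,\qquad \hat{\mathbf E}[w_i\,\xi_t^\top z_i]=0,\qquad \kappa\|\xi_t\|^2\le s^2 .$$
*Moreover, $\sum_t\|\xi_t\|_Q^2=O(\omega\Lambda^{-6})$ over the epoch, where each term uses the matrix $Q$ of its own phase.*

*Proof.* We have $z_i^\top M^{-1}\ell_t=\lambda_i\ell_t^\top b_i$ and $z_i^\top M^{-1}\mathbf 1=\lambda_i$. The first identity gives
$$\mathbf E_tu_t=Q^{-1}\hat{\mathbf E}[z_iz_i^\top/\rho_i]M^{-1}\ell_t=M^{-1}\ell_t,\qquad \mathbf E_tc_t=\sum_ip_i\ell_t^\top b_i=\mathbf E_tr_t .$$
The second gives $\hat{\mathbf E}[w_i\xi_t^\top z_i]=Wc_t-c_tW=0$.

By Lemma 2 and $1\le w_i\le2K$,
$$\|u_t\|_Q\le3W\sqrt n\,|r_t|,\qquad |c_t|\le\frac{6K\|u_t\|_Q}{W}\le18K\sqrt n\,|r_t| .$$
Also $W\le16K/B$, and $\|M^{-1}\mathbf 1\|_Q\le8/B$ because $\rho_i\ge1$. Hence
$$\omega\|\xi_t\|\le\|\xi_t\|_Q\le200K\sqrt n\,|r_t|/B .$$
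Since $B=\sqrt V/\omega$ and $V\ge n\Lambda^{14}$, we obtain $\|\xi_t\|\le200\Lambda^{-5}$, and so $\kappa\|\xi_t\|^2\le s^2$. The last claim follows from $\sum_tr_t^2\le V$. $\square$

The next lemma is a potential argument in the style of [5]. For an active phase, let $D$ be the sum of $\|\xi_t\|_Q^2$ over its rounds.

**Lemma 4.** *At the end of an active phase,*
$$\hat{\mathbf E}(v^\top z_i)_-\le\frac1K\hat{\mathbf E}(v^\top z_i)_++4\omega+\frac D{2\omega}.$$

*Proof.* Define $\psi_i$ by $\psi_i(0)=0$ and
$$\psi_i'(x)=-1-K\min\{1,x_-/(\omega\rho_i)\}.$$
This derivative is $K/(\omega\rho_i)$-Lipschitz, and $\psi_i'(v^\top z_i)=-w_i$. By Lemma 3, the first-order change of $\hat{\mathbf E}\psi_i(v^\top z_i)$ vanishes in each round. Its increase is therefore at most $K\|\xi_t\|_Q^2/(2\omega)$. Sum over the phase, and use
$$\psi_i(x)\ge Kx_--x_+-K\omega\rho_i/2,\qquad \hat{\mathbf E}\rho_i\le8.\qquad\square$$

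We now bound the effect of an update on $\Phi$. Here $Z=Z(g)$ is computed at the old state, for a fresh standard Gaussian vector $g$.

**Lemma 5.** *Let $(y,M)$ be safe. Let $\|v\|\le2s$, and let $\Gamma=\sum_kq_kq_k^\top$ have trace $\gamma\le s$. Put $y'=y+Mv$ and $M'=M(I+\Gamma)$. Then $y'^\top a>0$ on $\mathcal A$, and*
$$\Phi(y',M')-\Phi(y,M)\le3\Lambda\,\mathbf E(v^\top Z)_--\tfrac13\mathbf E(v^\top Z)_++6\Lambda\sum_k\|q_k\|\,\mathbf E|q_k^\top Z|+\omega .$$

*Proof.* We use two facts. First, convexity and (3) give, for $\tau\in[0,1]$,
$$F(g+\tau h)-F(g)\le\tau\big(F(g+h)-F(g)\big)\le\tau\,h^\top Z(g+h)+\epsilon(g+h).\tag{8}$$
Second, if $\|h\|\le1/\Lambda$ and $0\le f\le8$, then up to negligible additive terms,
$$\tfrac13\mathbf Ef(g)\le\mathbf Ef(g+h)\le3\,\mathbf Ef(g).\tag{9}$$
Indeed, the density ratio $\exp(h^\top x-\|h\|^2/2)$ lies in $[1/3,3]$ when $|h^\top x|\le1$. The complementary event has negligible probability under both laws. For such $h$, the term $\mathbf E\epsilon(g+h)$ is also negligible.

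By (2), $1+v^\top z(a)\ge1/2$, so $y'^\top a>0$. At the new state, $z(a)$ becomes $(I+\Gamma)z(a)/(1+v^\top z(a))$. Let $\theta=\theta(g)\ge1$ be the new value of $F(g)$. We claim that
$$\theta\le F(g+\Gamma g-\theta v).$$
This is immediate if $\theta=1$. Otherwise a maximizing action satisfies $\theta(1+v^\top z(a))=(g+\Gamma g)^\top z(a)$, which implies the claim.

Discard the zero vectors $q_k$, and put $e_k=q_k/\|q_k\|$ and $\zeta_k=e_k^\top g$. By convexity,
$$\theta-F(g)\le\frac12\big[F(g-2\theta v)-F(g)\big]+\sum_k\frac{\|q_k\|^2}{2\gamma}\big[F(g+2\gamma\zeta_ke_k)-F(g)\big].\tag{10}$$

Consider the first bracket. We have
$$\theta\le2F(g+\Gamma g)\le2F(g)+16\|\Gamma g\|.$$
The right side has mean $O(1)$ and Lipschitz constant $O(1)$. By Gaussian concentration, $\mathbf E[\theta\,\mathbb 1\{\theta>\Lambda\}]$ is negligible.

If $\theta\le\Lambda$, apply (8) with $h=-2\Lambda v$ and $\tau=\theta/\Lambda$. The bracket is at most
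$$2\Lambda\big(v^\top Z(g+h)\big)_--2\big(v^\top Z(g+h)\big)_++\epsilon(g+h).$$
If $\theta>\Lambda$, the bracket exceeds this expression by at most $O(\theta)$. Since $\|h\|\le1/\Lambda$, inequality (9) bounds its expectation by
$$6\Lambda\,\mathbf E(v^\top Z)_--\tfrac23\mathbf E(v^\top Z)_+$$
plus a negligible term.

For the $k$-th bracket in the sum, the event $|\zeta_k|>\Lambda$ likewise contributes a negligible amount. Outside that event, apply (8) with $\tau=|\zeta_k|/\Lambda$ and $h=\pm2\gamma\Lambda e_k$, according to the sign of $\zeta_k$. Up to the $\epsilon$ terms, the bracket is at most
$$2\gamma\Lambda\sum_{\pm}\big|e_k^\top Z(g\pm2\gamma\Lambda e_k)\big| .$$
By (9), its expectation is at most $12\gamma\Lambda\,\mathbf E|e_k^\top Z|$ plus a negligible term.

Substitute these bounds in (10). The coefficients of the brackets sum to at most one, so the negligible terms total at most $\omega$. $\square$

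**Lemma 6.** *Suppose that every batch drawn at a safe state satisfies (1). Then every state of the epoch is safe.*

*Proof.* Initially $Mg$ is distributed as $B\zeta\mathbf 1+g'/n$, where $\zeta\in\mathbb R$ and $g'\in\mathbb R^n$ are independent standard Gaussians. Since $\mathbf 1^\top a=1$ and $\|a\|_\infty\le2$,
$$\Phi\le1+\frac{B+2}{2B}\le2 .$$

Consider a phase that starts at a safe state. Applying (1) to $\pm u$ and using Lemma 2(a), we have for all $u$
$$\mathbf E|u^\top Z|\le96\|u\|_Q+2\omega\|u\|.\tag{11}$$
In an idle phase $\|e\|_Q<\omega$. By Lemma 5 and (11), $\Phi$ increases by $O(\omega)$.

In an active phase, $\|v\|^2+\kappa\sum_\tau\|\xi_\tau\|^2<s^2$ holds before the last round. By Lemma 3, at the end we have $\|v\|\le2s$ and $\operatorname{tr}\Gamma\le6s^2\le s$. So Lemma 5 applies, with the $q_k$ equal to $v$ and the vectors $\sqrt\kappa\,\xi_t$. These vectors depend on the batch, which is allowed because (1) is uniform in $u$.

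Put $P_\pm=\mathbf E(v^\top Z)_\pm$. Lemma 4 and (1) give
$$P_-\le\frac{1024}KP_++O(\omega+D/\omega).$$
Since $K=\Lambda^2$, the terms involving $v$ in Lemma 5 total at most
$$(3\Lambda+12\Lambda s)P_--\big(\tfrac13-12\Lambda s\big)P_+\le4\Lambda P_--\tfrac14P_+\le O(\Lambda\omega+\Lambda D/\omega).$$
By (11) and $\omega\|\xi_t\|\le\|\xi_t\|_Q$, the terms involving the $\xi_t$ total $O(\Lambda\kappa D/\omega)$.

Thus the phase increases $\Phi$ by $O(\Lambda\omega+\Lambda^4D/\omega)$. By Lemma 3, the cumulative increase over at most $N$ phases is
$$O(N\Lambda\omega+\Lambda^{-2})=O(1/\Lambda)\le1 .$$
Induction over the phases gives $\Phi\le3$ throughout. $\square$

**Lemma 7.** *Fix $a\in\mathcal A$. Except with negligible probability, after every phase*
$$y^\top a-2B+R(a)\le\tfrac1{16}\|M^\top a\| .$$

*Proof.* Let $M_t$ be the matrix used in round $t$, and put $X_t=a^\top M_t\xi_t+r_t$. Lemma 3 gives $\mathbf E_tX_t=\ell_t^\top a$. So after each phase,
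$$y^\top a-2B+R(a)=\sum_t(X_t-\mathbf E_tX_t).$$

Fix $\alpha\in\{2^jB:0\le j\le N+1\}$, and let $\eta=\Lambda\sqrt\kappa/\alpha$. The condition $\|M_t^\top a\|\le\alpha$ is determined before round $t$. While it holds, Lemma 3 gives
$$|X_t|\le\frac{s\alpha}{\sqrt\kappa}+1\le\frac{2s\alpha}{\sqrt\kappa},\qquad\text{so}\qquad|\eta X_t|\le\tfrac12 .$$
Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, the process
$$\exp\Big(\eta\sum_t(X_t-\mathbf E_tX_t)-\eta^2\sum_tX_t^2\Big),$$
stopped when the condition fails, is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, it stays below $\exp(\Lambda^2)$ for every $\alpha$, except with negligible probability.

After a phase, choose the smallest such $\alpha$ with $\alpha\ge\|M^\top a\|$. One exists, because this norm starts in $[B,2B]$ and at most doubles in each phase. Then $\alpha\le2\|M^\top a\|$, and the corresponding process includes all rounds so far. By (7) and $B^2\ge\kappa V$,
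$$\alpha^2\ge B^2+\kappa\sum_t(a^\top M_t\xi_t)^2\ge\frac\kappa2\sum_tX_t^2 .$$
Therefore $\eta^2\sum_tX_t^2\le2\Lambda^2$, and
$$\sum_t(X_t-\mathbf E_tX_t)\le\frac{3\Lambda^2}\eta=\frac{3\alpha}{\sqrt\Lambda}\le\tfrac1{16}\|M^\top a\|.\qquad\square$$

*Proof of Theorem 3.* Given the state at which it is drawn, each batch is i.i.d. By Lemma 1 and a union bound over at most $N$ phases, the hypothesis of Lemma 6 fails with negligible probability. When it holds, all states are safe, and (2) gives $y^\top a\ge\|M^\top a\|/8$. Substituting this in Lemma 7 proves (6). $\square$

## B Proofs of the Lemmas in Section 4

*Proof of Lemma 1.* Let $P(h,\gamma)=\Pr[h^\top Z\ge\gamma]$, and let $\hat P(h,\gamma)$ be its empirical version. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbf E\exp(p/2-X)\le1$ and $\mathbf E\exp(X/2-p)\le1$. So, with $(P_1,P_2)$ equal to either $(P,\hat P)$ or $(\hat P,P)$,
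$$\mathbf E\exp\big(m(P_1(h,\gamma)/2-P_2(h,\gamma))\big)\le1\qquad\text{for each fixed }h,\gamma .$$

Let $\gamma$ range over the powers of two in $[\omega/16,8]$, and put $\sigma=\gamma/\Lambda$. Average the exponential over $h\sim\pi=\mathcal N(0,(\sigma^2+1/n)I)$. By Markov's inequality, except with negligible probability, this average is at most $\exp(\Lambda^2)$ for every $\gamma$ and both orders.

For a unit vector $u$, let $\nu=\mathcal N(u,\sigma^2I)$. Using $\log(1+x)\le\sqrt x$,
$$\mathrm{KL}(\nu\|\pi)=\frac n2\log\Big(1+\frac1{n\sigma^2}\Big)\le\frac{\sqrt n\,\Lambda}{2\gamma}.$$
The change-of-measure inequality $\mathbf E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbf E_\pi\exp f$ now gives, simultaneously for all unit $u$,
$$\mathop{\mathbf E}_{h\sim\nu}P_1(h,\gamma)\le2\mathop{\mathbf E}_{h\sim\nu}P_2(h,\gamma)+\frac{\sqrt n\,\Lambda/\gamma+2\Lambda^2}m .$$
For any $\|z\|\le8$, the event $|(h-u)^\top z|>\gamma/2$ has $\nu$-probability at most $2\exp(-\Lambda^2/512)\le1/m$. Hence
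$$P_1(u,2\gamma)\le2P_2(u,\gamma/2)+O\Big(\frac{\sqrt n\,\Lambda/\gamma+\Lambda^2}m\Big).\tag{12}$$

Every $x\le8$ satisfies
$$x_+\le\frac\omega4+4\sum_\gamma\gamma\,\mathbb 1\{x\ge2\gamma\},\qquad \sum_\gamma\gamma\,\mathbb 1\{x\ge\gamma/2\}\le4x_+ .$$
Multiply (12) by $4\gamma$ and sum over $\gamma$. This gives both inequalities of (1) for unit $u$, with additive error
$$\frac\omega4+O\Big(\frac{\sqrt n\,\Lambda\log(1/\omega)+\Lambda^2}m\Big)\le\omega,$$
because $m\ge\sqrt n\,\Lambda^3/\omega$. Homogeneity extends them to all $u$. $\square$

*Proof of Lemma 2.* For $\rho\in[1,\infty)^m$, define
$$H(\rho)=\omega^2I+\hat{\mathbf E}[z_iz_i^\top/\rho_i],\qquad G(\rho)_i=\max\big\{1,\ n^{-1/2}\|z_i\|_{H(\rho)^{-1}}\big\}.$$
If $\rho$ and $\rho'$ agree coordinatewise within a factor $r$, then $H(\rho)$ and $H(\rho')$ agree within a factor $r$ in the semidefinite order. Thus $G(\rho)$ and $G(\rho')$ agree within a factor $\sqrt r$.

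Start from the all-ones vector, whose image has entries in $[1,8/\omega]$. After $O(\log\log(8/\omega))$ iterations of $G$, we reach a vector $\rho$ within a factor $2$ of $G(\rho)$. For this vector,
$$\rho_i\le\frac{4G(\rho)_i^2}{\rho_i}\le4+\frac{4\,z_i^\top H(\rho)^{-1}z_i}{n\rho_i}.$$
Averaging gives $\hat{\mathbf E}\rho_i\le4+(4/n)\operatorname{tr}(H(\rho)^{-1}Q)\le8$.

Part (a) follows from the Cauchy–Schwarz inequality, since $\hat{\mathbf E}|u^\top z_i|\le(\hat{\mathbf E}\rho_i)^{1/2}\|u\|_Q$.

For part (b), $Q\succeq\omega^2I$ implies $H(\rho)\preceq2Q$. Therefore
$$\|z_i\|_{Q^{-1}}^2\le2n\,G(\rho)_i^2\le8n\rho_i^2.\qquad\square$$
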